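# Coded DUCT: A Rate–Distortion Approach to Distributed Constraint Optimisation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present Coded DUCT, a sampling algorithm for distributed constraint optimisation problems (DCOPs) that confines the search of DUCT to a covering code adapted to the pseudo-tree. Take any DCOP with finite costs, domain size $v$, width $w$, and Lipschitz constant $L$ in the normalised Hamming distance. We prove that the simple regret after $v^{Rw}$ rounds is at most $L(\delta_v(R)+o(1))$ as $w\to\infty$, where $\delta_v$ is Shannon's distortion–rate function, and that no sampling algorithm does better in the worst case. We also bound the regret after $T$ rounds by $8L(w+1)v^{w+1}/T$. Unlike the known guarantee for DUCT, neither bound involves the number of agents, a gap, or an assumption on the number of good solutions. When good solutions are plentiful, fewer rounds suffice.

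## 1 Introduction

In a DCOP, a group of agents must choose values for their variables so as to minimise a sum of local costs. Scheduling and channel allocation are typical applications. If each variable has $v$ values and the agents form a pseudo-tree of width $w$, dynamic programming finds the optimum using tables with $v^w$ entries (Petcu and Faltings, 2005). When this is too expensive, one can use a sampling algorithm such as DUCT (Ottens et al., 2017), which tries one complete assignment per round and sends only short messages. The question is then what can be guaranteed after far fewer than $v^w$ rounds.

In this paper, we determine the optimal exponent. Suppose that changing one of the $N$ variables changes the cost by at most $L/N$. For fixed $v$ and $0<\epsilon/L<1-1/v$, we show that

$$v^{(1-H_v(\epsilon/L)+o(1))\,w}$$

rounds suffice to come within $\epsilon$ of the optimum, however large $N$ is, and that this many are needed in the worst case. Here $H_v$ is the $v$-ary entropy.

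Our algorithm groups the variables into short blocks and allows each block only the values in a codebook. The difficulty is that a separator which splits many blocks gains nothing from the codebooks. We show that, once a vanishing fraction of the variables is fixed, a single grouping is nearly aligned with every separator.

Section 1.1 reviews earlier results and Section 2 fixes the setting. Section 3 presents the algorithm, Section 4 states its guarantees, and Section 5 concludes. The proofs are in Appendix A.

### 1.1 Related work and our contribution

Our starting point is Theorem 4 of Ottens et al. (2017). It assumes that, for every set $A$ of assignments and every $\epsilon\ge\gamma^{1/\beta}$, at most a fraction $\gamma\epsilon^{-\beta}$ of $A$ is more than $\epsilon$ worse than the best member of $A$. For a binary root variable that splits the space into halves $A_1,A_2$ whose optima differ by $\Delta$, it bounds the simple regret by

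$$\min\left\{\frac{\kappa_2}{T}\left(\frac{16\ln T}{\Delta}+\Delta\kappa_1\right),\ \left(\frac{\gamma|A_2|}{T'}\right)^{1/\beta}\right\}. \tag{1}$$

Here $T'=T-O(\ln T)$, and $\kappa_1,\kappa_2$ depend on the sizes of the halves, which are exponential in $N$. The width plays no part in (1).

Distributed Gibbs (Nguyen et al., 2019) reduces the memory needed by DUCT, but its finite-sample guarantee concerns the percentile of the solution rather than its cost. BnB-ADOPT (Yeoh et al., 2010) and mini-buckets (Dechter and Rish, 2003) certify the error of their output, without determining the optimal trade-off between error and effort. The worst case of UCT is known to be very poor (Coquelin and Munos, 2007; Orseau and Munos, 2024).

The closest result on approximation is that of Buhrman et al. (2025). Improving on Hirsch (2003), they count assignments near an optimum to show that uniform sampling approximates Max-CSP with an entropy saving in the exponent. Alman et al. (2020) obtain larger savings for explicitly given MAX-SAT formulas. All of these exponents are proportional to $N$. In terms of width, exact Max-Cut cannot be solved in time $(2-c)^w\mathrm{poly}(N)$ for any $c>0$, assuming the strong exponential time hypothesis (Lokshtanov et al., 2018).

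We remove the hypotheses of (1) and its dependence on $N$, and obtain the entropy saving on the *width*, with a matching lower bound. We know of no earlier result of this kind. Several ingredients are classical:

- Random covering codes go back to Shannon (1959), and products of short covering codes were used for satisfiability by Dantsin et al. (2002).
- Deleting a few variables to leave small subproblems is due to Lipton and Tarjan (1980). Jung and Shah (2006) apply this to inference. Fixing variables to lower the width underlies cutset sampling (Bidyuk and Dechter, 2007).
- Marking subproblems as solved is standard in AND/OR search (Nilsson, 1980; Dechter and Mateescu, 2007).
- Our lower bound uses the hidden-cone argument of Lipschitz optimisation (Sukharev, 1971).

The new step is the grouping of variables in Section 3.3, which makes one code small on all separators simultaneously.

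## 2 Distributed Constraint Optimisation

There are $N$ agents, and agent $k$ owns a variable $x_k\in\{0,\dots,v-1\}$, where $v\ge2$. Smaller domains can be enlarged by duplicating a value. We write $\mathcal D$ for the set of complete assignments.

**Definition 1 (DCOP on a pseudo-tree).** The agents form a rooted tree. Agent $k$ has a *separator* $s_k$, consisting of at most $w$ of its proper ancestors, and a *bag* $\bar s_k\triangleq s_k\cup\{k\}$. Every child $k'$ of $k$ satisfies $s_{k'}\subseteq\bar s_k$. The objective is to minimise

$$f(\mathbf x)\triangleq\sum_{k=1}^N\ell^k(\mathbf x_{s_k},x_k),$$

where the local costs $\ell^k$ are finite. The minimum is denoted by $f^*$.

We put $W\triangleq w+1$ and, since $w$ is only an upper bound, take $w\ge3$. Iterating the inclusion in the definition gives the *running intersection property*: if $i\in\bar s_m$, then $i$ lies in the bag of every agent on the path from $m$ up to $i$.

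**Padding.** Working down from the root, we enlarge the separator of each child $k'$ of $k$ to a subset of $\bar s_k$ of size $\min\{w,|\bar s_k|\}$. Afterwards, $\bar s_k\setminus s_{k'}$ contains at most one variable, which we say that $k'$ *drops*. There are thus at most $N$ drops in total.

### 2.1 Agent communication

We use the protocol of DUCT. In each round, agent $k$ receives a *context* $a=\mathbf x_{s_k}$, chooses a value $d$, and sends the resulting contexts to its children. It then returns $y_k=\ell^k(a,d)+\sum_{k'}y_{k'}$, where the sum is over its children. Round $t$ therefore produces one complete assignment $\mathbf x^t$.

A *sampling algorithm* is any procedure that produces one assignment $\mathbf x^t$ per round and, in that round, evaluates each $\ell^k$ only in the context $\mathbf x^t_{s_k}$, possibly at all $v$ values. It may know the tree and the ranges of the local costs. Our lower bound allows it unlimited computation and communication.

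## 3 Coded DUCT

The algorithm repeatedly chooses a subset of $\mathcal D$ that can be searched exactly within a budget of $\tau$ rounds. The budget doubles from one epoch to the next.

```
ALGORITHM 1: Coded DUCT
for τ = 1, 2, 4, ... do
    run a new freezing search (Sec. 3.2) for τ rounds
    if some level h satisfies Eq. (3) then
        run a new coded search (Sec. 3.3) for τ rounds
    else
        repeat the freezing search
```

### 3.1 Restricted search

Suppose that agent $k$ has a non-empty set $P_k(a)$ of *permitted* values in each context $a$. Let $C$ be the set of assignments in which all values are permitted, and let $C_k$ be its projection onto $\bar s_k$. As in DUCT, agent $k$ stores the lowest cost $\hat\mu_{a,d}$ that it has returned for each pair $(a,d)$.

Contexts and pairs are either *open* or *closed*, and each cost message carries one extra bit giving the status of the context.

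- All contexts of a leaf are closed. A leaf plays a permitted value of least local cost.
- A pair $(a,d)$ of an inner agent closes once it is played in a round in which every child receives an already closed context. A context closes once all its permitted pairs are closed.
- In an open context, an agent plays a permitted value whose pair is open. It may choose among these by the confidence bounds of DUCT; our analysis holds for any choice.
- In a closed context, an inner agent plays a permitted value minimising $\hat\mu_{a,d}$.

DUCT has a test with the same purpose, based on heuristic bounds. The extra bit makes it exact.

**Cutting the tree.** The procedure $\mathrm{CUT}(n)$ runs from the leaves upwards. Each agent adds one to the sum of the counts received from its children. If the result exceeds $n$, the agent is *selected* and passes up zero. Otherwise it passes up the result. The connected components of unselected agents are called *pieces*.

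To *freeze* a variable is to permit only the value $0$. Both searches freeze a set $Z$ that includes the bags of all selected agents. The pieces then become independent problems. Each runs its own restricted search, with its top agent as the root, and all do so in the same rounds.

### 3.2 Fixing variables: the freezing search

We begin with a search that uses no codes. Going down the tree, each agent takes one of $W$ colours that does not occur in its separator. By induction, the colours within every bag are distinct.

Choose $j\in\{0,\dots,W\}$ to minimise $1-j/W+jv^j/\tau$, except that $j=W$ if $\tau\ge Nv^W$. Freeze all variables outside the $j$ largest colour classes. Then apply $\mathrm{CUT}(\tau/v^j)$ and freeze the selected bags.

### 3.3 Covering codes: the coded search

The $v$-ary entropy is

$$H_v(\delta)\triangleq\delta\log_v(v-1)-\delta\log_v\delta-(1-\delta)\log_v(1-\delta).$$

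For $R\in[0,1]$, let $\delta_v(R)$ be the solution of $H_v(\delta)=1-R$ in $[0,1-1/v]$. We set $\delta_v(R)=0$ for $R>1$ and $\delta_v(R)=1$ for $R<0$. Let $q\ge1$ be the largest integer with

$$q^3(2q^2)^{q+1}\le W, \tag{2}$$

and put $b\triangleq q^2$ and $\eta\triangleq8/q$. Then $\eta=O(\ln\ln w/\ln w)$.

**The blocks.** These are formed in three steps.

1. Apply $\mathrm{CUT}(qW)$ and freeze the selected bags. Also freeze every variable that is dropped more than $q$ times.
2. Within each piece, apply $\mathrm{CUT}(W/q)$ and call the agents it selects *marked*. This step freezes nothing.
3. The *type* of an unfrozen variable is the set of marked agents in its piece whose bags contain it. Divide the variables of each non-empty type into *blocks* of size $b$, leaving a remainder of fewer than $b$.

**The codebooks.** Take the largest level $h\in\{0,\dots,b\}$ such that

$$qW\,v^{W(h/b+5/q)}\le\tau, \tag{3}$$

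and let $r\triangleq\lceil b\,\delta_v(h/b)\rceil$. Independently for each block, draw $v^{h+3q}$ independent uniform words of length $b$. Redraw the whole list until every word of length $b$ is within Hamming distance $r$ of the list. The accepted list is the block's codebook.

Each block lies inside a bag, and hence on one path from the root. By running intersection, each of its agents sees the higher members of the block in its context. The agent permits exactly those values that continue a codeword. Variables that are neither frozen nor in a block are unrestricted. Thus $C$ consists of the assignments that vanish on $Z$ and form a codeword on every block.

## 4 Theoretical Analysis

We first define the quantities involved and give a lower bound for all sampling algorithms. Upper bounds for the two searches follow, and then the resources that they use.

**Definition 2.** The *simple regret* after $T$ rounds and the *rate* are

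$$\rho_T\triangleq\min_{t\le T}f(\mathbf x^t)-f^*,\qquad R_T\triangleq\frac{\log_vT}{W}.$$

The *influence* $c_i$ is the largest change in $f$ caused by changing $x_i$ alone. We write $I\triangleq\sum_ic_i$ and $L\triangleq N\max_ic_i$.

With $\nu$ denoting Hamming distance, changing one variable at a time gives

$$|f(\mathbf x)-f(\mathbf y)|\le\sum_{i:\,x_i\ne y_i}c_i\le\frac LN\,\nu(\mathbf x,\mathbf y). \tag{4}$$

**Example 1.** Suppose that the constraints have arity at most $\alpha$ and are normalised as in DUCT, so that they are non-negative with maxima summing to one. Then $I\le\alpha$. If $f$ is the fraction of monochromatic edges in a colouring of a regular graph, then $L\le2$, whatever the size and degree of the graph.

**Theorem 1.** *Let $N$ be a multiple of $W$ and let $L>0$. For every sampling algorithm and every $T$, there is a DCOP of width $w$, with all influences at most $L/N$, on which*

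$$\mathbb E\,\rho_T\ge\left(1-\frac1W\right)L\,\delta_v\!\left(R_T+\frac{\log_v(vW)}{W}\right).$$

The proof hides a Hamming ball in each group of $W$ variables and makes the group's cost constant outside it.

### 4.1 Analysis of the freezing search

The freezing search alone gives a $1/T$ rate whose constant does not grow with $N$.

**Theorem 2.** *For every DCOP and every $T\ge2$, Coded DUCT satisfies*

$$\rho_T\le L\min_{j\in\{0,\dots,W\}}\left(1-\frac jW+\frac{8jv^j}{T}\right)\le\frac{8LWv^W}{T}.$$

*Moreover, $\rho_T=0$ whenever $T\ge8Nv^W$.*

This gives a counterpart to each term of (1). For costs in $[0,1]$ we obtain $\rho_T\le8\min\{N,LW\}v^W/T$, with no gap and no logarithm. Under the assumption behind (1), taking $A$ to consist of an optimum and one other point shows that $f-f^*\le(2\gamma)^{1/\beta}$. The last statement of the theorem then yields $\rho_T\le(16\gamma Nv^W/T)^{1/\beta}$, which is below the second term of (1) as soon as $|A_2|>16Nv^W$.

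When $T\ll v^w$, however, Theorem 2 gives roughly the straight line $L(1-R_T)$. This lies well above the lower bound.

### 4.2 Analysis of the coded search

The coded search closes this gap. It also profits from a large supply of good solutions, which we express by the following optional assumption. It is used only in part (iii) below, and the algorithm does not know its parameters.

**Assumption 1.** *There are $\sigma\in[0,1]$ and $\epsilon\ge0$ such that, whenever all but $b$ variables are fixed, at least a fraction $v^{-\sigma b}$ of the $v^b$ completions are within $\epsilon b/N$ of the best completion.*

Our main result is the following.

**Theorem 3.** *For every DCOP and every $T\ge2$, Coded DUCT has the following guarantees, where $\eta=O(\ln\ln w/\ln w)$ depends only on $w$.*

*(i) For every outcome of its random choices,*

$$\rho_T\le L\,\delta_v(R_T-\eta)+\eta L.$$

*(ii) In expectation, $\ \mathbb E\,\rho_T\le I\,\delta_v(R_T-\eta)+\eta L$.*

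*(iii) Under Assumption 1, if $T\ge v^{(\sigma+\eta)W}$, then $\ \mathbb E\,\rho_T\le\epsilon+\eta L$.*

The proof is in Appendix A.2. We first show that there are few types, so that every bag is almost covered by at most $W/b$ blocks. The restricted search then finds the best member of $C$ within its budget. Finally, we move an optimal assignment into $C$ one block at a time.

Since $\delta_v$ is continuous on $(0,1)$, Theorems 1 and 3 determine the minimax regret, including its constant.

**Corollary 1.** *Fix $v$, $L$ and $R\in(0,1)$, and let $T=\lceil v^{RW}\rceil$. Consider DCOPs with $N$ variables, width at most $w$ and influences at most $L/N$. As $w\to\infty$, the least worst-case expected regret of a sampling algorithm tends to $L\,\delta_v(R)$, uniformly over all multiples $N$ of $W$. Coded DUCT attains this limit.*

For binary variables and $T=2^{W/2}$, the limit is about $0.11L$, whereas Theorem 2 gives about $0.5L$.

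To interpret part (iii), suppose that $b$ divides $N$. Altering an optimum $b$ variables at a time shows that a fraction $v^{-\sigma N}$ of all assignments is $\epsilon$-optimal. This gives uniform sampling a guarantee of about $v^{\sigma N}$ rounds, while dynamic programming needs about $v^w$ table entries. Part (iii) multiplies the two savings, giving the exponent $\sigma w$.

It is natural to ask whether the error $\eta L$ in part (ii) could be replaced by $o(1)\,I$. This is impossible for any method that chooses its search set without looking at the costs.

**Proposition 1.** *Let $v=2$. For every $w$ and $\zeta>0$ there is a pseudo-tree of width $w$ with the following property. For every non-empty, possibly random, set $C\subseteq\mathcal D$ with $|C_k|\le2^{RW}$ for all $k$, some fixed cost function with $I=1$ has*

$$\mathbb E\min_{\mathbf x\in C}f(\mathbf x)-f^*\ge\frac{1-R}{2}-\zeta.$$

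Note that $(1-R)/2>\delta_2(R)$ for $0<R<1$. The argument is inspired by the optimality of time-sharing in causal source coding (Neuhoff and Gilbert, 1982).

### 4.3 Memory and time complexity

An agent meets at most one new context per round, so its search tables have size $O(T(w+v))$. With contexts and codebooks stored as tries, a round takes $O(N(w+v))$ operations and cost evaluations in total. Constructing a codebook takes $v^{O(b)}=v^{o(w)}$ expected time. The number of rounds is therefore also a measure of computation.

For instance, take a regular graph with a tree decomposition of width $w$, and fix $\epsilon\in(0,1)$. Its elimination tree satisfies Definition 1. Coded DUCT then finds a cut within $\epsilon|E|$ of the maximum in expected time $2^{(1-H_2(\epsilon/2)+o(1))w}\,\mathrm{poly}(N)$.

### 4.4 Communication complexity

In each round, a tree edge carries one context of $O(w\ln v)$ bits, one cost and one status bit. A second cost and a second bit let the root total the pieces and announce a new best sample.

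Preparing a search takes a constant number of passes over the tree, with messages of $\mathrm{poly}(w)$ integers. The top agent of each piece can form the blocks, since the piece has at most $qW$ agents. Each codebook is sent once, as a table of $v^b$ bits.

## 5 Conclusions

We have shown that the minimax regret of sampling for Lipschitz DCOPs is asymptotically the distortion–rate function, with the rate measured against the width of the pseudo-tree. It is attained by an anytime variant of DUCT with the same order of message size per round.

The results have limitations. The error $\eta$ decays very slowly, so Theorem 3 identifies the exponent but is numerically informative only at widths far beyond practice. Theorem 2 is the bound to use at moderate widths. We make no claim for unmodified DUCT or for hard constraints. Finally, Theorem 1 uses constraints of arity $w+1$, and the best running time for explicitly given constraints of bounded arity remains open.

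## References

J. Alman, T. M. Chan, and R. Williams. 2020. Faster Deterministic and Las Vegas Algorithms for Offline Approximate Nearest Neighbors in High Dimensions. In *SODA*.

B. Bidyuk and R. Dechter. 2007. Cutset Sampling for Bayesian Networks. *JAIR* 28.

H. Buhrman, S. Gharibian, Z. Landau, F. Le Gall, N. Schuch, and S. Tamaki. 2025. A Simpler Exponential-Time Approximation Algorithm for MAX-k-SAT. arXiv:2510.18164.

P.-A. Coquelin and R. Munos. 2007. Bandit Algorithms for Tree Search. In *UAI*.

E. Dantsin, A. Goerdt, E. A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan, and U. Schöning. 2002. A Deterministic $(2-2/(k+1))^n$ Algorithm for k-SAT Based on Local Search. *Theoretical Computer Science* 289.

R. Dechter and R. Mateescu. 2007. AND/OR Search Spaces for Graphical Models. *Artificial Intelligence* 171.

R. Dechter and I. Rish. 2003. Mini-Buckets: A General Scheme for Bounded Inference. *Journal of the ACM* 50.

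E. A. Hirsch. 2003. Worst-Case Study of Local Search for MAX-k-SAT. *Discrete Applied Mathematics* 130.

K. Jung and D. Shah. 2006. Local Approximate Inference Algorithms. arXiv:cs/0610111.

R. J. Lipton and R. E. Tarjan. 1980. Applications of a Planar Separator Theorem. *SIAM Journal on Computing* 9.

D. Lokshtanov, D. Marx, and S. Saurabh. 2018. Known Algorithms on Graphs of Bounded Treewidth Are Probably Optimal. *ACM Transactions on Algorithms* 14.

D. L. Neuhoff and R. K. Gilbert. 1982. Causal Source Codes. *IEEE Transactions on Information Theory* 28.

D. T. Nguyen, W. Yeoh, H. C. Lau, and R. Zivan. 2019. Distributed Gibbs: A Linear-Space Sampling-Based DCOP Algorithm. *JAIR* 64, 705–748.

N. J. Nilsson. 1980. *Principles of Artificial Intelligence*. Tioga.

L. Orseau and R. Munos. 2024. Super-Exponential Regret for UCT, AlphaGo and Variants. arXiv:2405.04407.

B. Ottens, C. Dimitrakakis, and B. Faltings. 2017. DUCT: An Upper Confidence Bound Approach to Distributed Constraint Optimization Problems. *ACM Transactions on Intelligent Systems and Technology* 8, 5, Article 69.

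A. Petcu and B. Faltings. 2005. DPOP: A Scalable Method for Multiagent Constraint Optimization. In *IJCAI*.

C. E. Shannon. 1959. Coding Theorems for a Discrete Source with a Fidelity Criterion. *IRE National Convention Record* 7.

A. G. Sukharev. 1971. Optimal Strategies of the Search for an Extremum. *USSR Computational Mathematics and Mathematical Physics* 11.

W. Yeoh, A. Felner, and S. Koenig. 2010. BnB-ADOPT: An Asynchronous Branch-and-Bound DCOP Algorithm. *JAIR* 38.

## A Appendix

### A.1 Collected proofs

We use two standard estimates for Hamming balls in $\{0,\dots,v-1\}^n$, valid for $\sigma\in[0,1]$.

- **(V1)** A ball of radius $n\delta_v(\sigma)$ contains at most a fraction $v^{-\sigma n}$ of the space.
- **(V2)** A ball of radius $\lceil n\delta_v(\sigma)\rceil$ contains at least a fraction $v^{-\sigma n}/(n+1)$ of the space.

For (V1), change each coordinate of the centre independently, with probability $\delta=\delta_v(\sigma)$, to a uniform different value. Every point of the ball then has probability at least $v^{-nH_v(\delta)}$.

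For (V2), let $r$ be the radius. Since $r$ is the most likely outcome of a $\mathrm{Binomial}(n,r/n)$ variable, the sphere of radius $r$ has at least $v^{nH_v(r/n)}/(n+1)$ points. This suffices if $r/n\le1-1/v$, because $H_v$ increases on that range. Otherwise the ball contains the largest of the $n+1$ spheres.

*Proof of Theorem 1.* Let $R'=R_T+\log_v(vW)/W$ and $\delta=\delta_v(R')$. We may assume $R'<1$. Arrange the agents in a chain and divide it into consecutive groups $g$ of size $W$. For $\mathbf z\in\mathcal D$, define

$$f_{\mathbf z}(\mathbf x)=\frac LN\sum_g\min\{\delta W,\ \nu(\mathbf x_g,\mathbf z_g)\},$$

where each term is the local cost of the last agent of its group. Neighbouring groups may be joined by a zero constraint on their adjacent variables. The width is $w$, all influences are at most $L/N$, and $f^*=0$.

Draw $\mathbf z$ uniformly. Fix a group $g$, the algorithm's random choices, and $\mathbf z$ outside $g$. Consider the run in which every evaluation of the term for $g$ is answered by $L\delta W/N$. In $T$ rounds this run evaluates the term at no more than $vT$ points, among which we count the sampled ones. These points do not depend on $\mathbf z_g$.

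By (V1), the probability that any of them is within distance $\delta W$ of $\mathbf z_g$ is at most $vT\,v^{-R'W}=1/W$. Outside this event the true run is identical, and $g$ contributes $L\delta W/N$ to all $T$ samples.

The regret is at least the sum, over the $N/W$ groups, of each group's smallest contribution. Its expectation is therefore at least $(1-1/W)L\delta$, and the same holds for some fixed $\mathbf z$. □

Both upper bounds rest on the next two lemmas.

**Lemma 1.** *In a restricted search, every round $t\ge\sum_k|C_k|$ samples a minimiser of $f$ over $C$.*

*Proof.* Define, from the leaves upwards,

$$Q_k(a,d)=\ell^k(a,d)+\sum_{k'}V_{k'}\big((a,d)_{s_{k'}}\big),\qquad V_k(a)=\min_{d\in P_k(a)}Q_k(a,d).$$

The value of $V$ at the root is $\min_Cf$, and any cost returned for $(a,d)$ is at least $Q_k(a,d)$.

We claim that an agent receiving a closed context $a$ returns $V_k(a)$. This holds at the leaves, so assume it for the children of $k$. In the round in which $(a,d)$ closes, agent $k$ returns $Q_k(a,d)$, and hence $\hat\mu_{a,d}=Q_k(a,d)$ from then on. In a closed context it therefore plays a minimiser of $Q_k(a,\cdot)$. That pair is closed, so its children receive closed contexts, and the claim follows.

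Now suppose that the root's context is open at the start of a round. Take a deepest agent that receives an open context. It is an inner agent, it plays an open pair, and all its children receive closed contexts. That pair closes.

Every pair played by agent $k$ belongs to $C_k$, and the leaves contribute at least one to $\sum_k|C_k|$. Hence fewer than $\sum_k|C_k|$ rounds start with the root open. Closed contexts stay closed, which completes the proof. □

**Lemma 2.** *On a tree with $N$ agents, $\mathrm{CUT}(n)$ selects at most $N/n$ agents, and none if $n\ge N$. Every piece has at most $n$ agents. The bag of an agent in a piece $U$ is contained in the union of $U$ and the bag of the agent directly above $U$, if there is one.*

*Proof.* The count computed by a selected agent represents more than $n$ agents, and these sets are disjoint for different selected agents. The count at the top of a piece equals the size of the piece and is at most $n$. The last statement follows from running intersection. □

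Once the selected bags are frozen, the local costs of selected agents are constant. By Lemma 2, the local costs in a piece then depend only on that piece's variables. In both searches, $C$ is also a product over the pieces. Applying Lemma 1 to each piece gives:

$$\text{if }\sum_{k\in U}|C_k|\le\tau\text{ for every piece }U,\text{ then round }\tau\text{ minimises }f\text{ over }C. \tag{5}$$

The epoch with budget $\tau$ ends at round $4\tau-2$. So for $T\ge2$, the last completed epoch has $\tau>T/8$. From now on, $\tau$ refers to this epoch.

*Proof of Theorem 2.* Let $j$ be the value chosen by the freezing search. The discarded colours account for at most $(1-j/W)N$ variables. There are at most $Nv^j/\tau$ selected bags, and each contains at most $j$ variables of the retained colours. Hence

$$|Z|/N\le1-j/W+jv^j/\tau.$$

Every piece has at most $\tau/v^j$ agents and $|C_k|\le v^j$, so (5) applies. Setting the variables in $Z$ to zero in an optimal assignment gives a member of $C$, and (4) yields $\rho_T\le L|Z|/N$.

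If $\tau\ge Nv^W$, which holds whenever $T\ge8Nv^W$, then $j=W$ and no agent is selected. Thus $Z$ is empty and $\rho_T=0$. Otherwise $j$ minimises the displayed bound, and $\tau>T/8$ gives the result. □

*Proof of Proposition 1.* Take the complete $\Psi$-ary tree with $W$ levels, where $\Psi\ge W/\zeta^2$, and let $s_k$ contain all proper ancestors of $k$. Let $c_k$ be the probability of obtaining $k$ by choosing a uniform root-to-leaf path and then a uniform agent on it. For uniform $\mathbf z$, put $f(\mathbf x)=\sum_kc_k\,\mathbb I\{x_k\ne z_k\}$. Then $I=1$ and $f^*=0$. By averaging, it suffices to prove the bound in expectation over $\mathbf z$ for each fixed $C$.

Let $X=X(\mathbf z)$ minimise $f$ over $C$. Write $A_k=X_{s_k}$, and let $J_k$ be the mutual information, in bits, between $z_k$ and $A_k$. This is zero at the root. Siblings share the same $A_k$ and have independent $z_k$, so their $J_k$ sum to at most $H(A_k)\le W$. Jensen's inequality gives $\sum_kc_k\sqrt{J_k}\le\sqrt{W/\Psi}\le\zeta$.

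Let $g_k$ be a most likely value of $X_k$ given $A_k$. As $g_k$ is a function of $A_k$, Pinsker's inequality gives $\mathbb P(z_k\ne g_k)\ge\frac12-\sqrt{J_k}$. Since $H_2(p)\ge2p$ for $p\le\frac12$, we also have $\mathbb P(X_k\ne g_k)\le\frac12H(X_k\mid A_k)$. Therefore

$$\mathbb P(X_k\ne z_k)\ge\tfrac12-\sqrt{J_k}-\tfrac12H(X_k\mid A_k).$$

Along the path to any leaf $m$, the conditional entropies sum to $H(X_{\bar s_m})\le RW$. Thus $\sum_kc_kH(X_k\mid A_k)\le R$. Multiplying the display by $c_k$ and summing completes the proof. □

### A.2 Theorem 3

We need one lemma about the blocks and one about the codebooks.

**Lemma 3.** *The coded search freezes at most $2N/q$ variables. Every bag is covered by $Z$, at most $W/b$ blocks, and at most $2W/q$ further variables. Consequently, $|C_k|\le v^{W(h/b+5/q)}$ for every $k$.*

*Proof.* Step 1 selects at most $N/(qW)$ agents, whose bags contain at most $N/q$ variables. There are at most $N$ drops, so at most $N/q$ variables are dropped more than $q$ times. This bounds $|Z|$.

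Fix a piece $U$ from step 1. It has at most $qW$ agents, so at most $q^2$ of them are marked. For any agent $k$, let $\Lambda_k$ be the set of marked agents of $U$ in the subtree rooted at $k$. Any two of these sets are nested or disjoint. Such a family on at most $q^2$ points has at most $2q^2$ members, counting the empty set.

A variable $i$ belongs to $\bar s_m$ exactly when $m$ lies in the subtree of $i$ but not in the subtree of any agent that drops $i$. If $i\in U$ is unfrozen, its type is therefore

$$\Lambda_i\setminus(\Lambda_{k_1}\cup\dots\cup\Lambda_{k_p}),\qquad p\le q,$$

where $k_1,\dots,k_p$ are the agents that drop it. Hence $U$ has at most $(2q^2)^{q+1}$ types. By (2), the remainders left in step 3 contain at most $q^2(2q^2)^{q+1}\le W/q$ variables of $U$ in total.

There are now three kinds of bag.

- The bag of an agent selected in step 1 lies in $Z$.
- If $m\in U$ is marked, then $\bar s_m\setminus Z\subseteq U$ by Lemma 2. This set consists of all variables whose type contains $m$. It is thus a union of whole blocks, necessarily at most $W/b$ of them, and at most $W/q$ remainder variables.
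- If $k\in U$ is unmarked, its component of unmarked agents in $U$ has size at most $W/q$. By running intersection, the rest of $\bar s_k$ lies in the bag of the agent directly above that component, if there is one. That bag is of one of the first two kinds.

This proves the covering statement. Counting the choices for the blocks and the further variables, and using $b=q^2$, gives

$$|C_k|\le\left(v^{h+3q}\right)^{W/b}v^{2W/q}=v^{W(h/b+5/q)}.\qquad\square$$

**Lemma 4.** *Each drawn list is accepted with probability at least $1-1/e$. For any fixed set $G$ of at least $v^{b-h}/(b+1)$ words, the accepted codebook misses $G$ with probability at most $v^{-b}$.*

*Proof.* For all integers $q\ge1$ we have $(q^2+1)^2\le2^{3q-1}$. Hence

$$(b+1)(1+b\ln v)\le(b+1)^2(v-1)\le v^{3q}.$$

A freshly drawn list therefore misses $G$ with probability at most $\exp(-v^{3q}/(b+1))\le v^{-b}/e$.

By (V2), this applies to each of the $v^b$ balls of radius $r$. A union bound gives the first claim. Conditioning on acceptance raises the probability of missing $G$ to at most $v^{-b}/(e-1)$, which gives the second. □

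The main theorem now follows.

*Proof of Theorem 3.* Let $\sigma\in[0,1]$ satisfy $\sigma+\eta\le R_T$. We first show that the last completed epoch runs a coded search with $h\ge\sigma b$.

Put $u=\sqrt W\ge2$. By (2) we have $q\le u/2$, and so

$$8qW\le4u^3\le2^{4u}\le v^{2W/q}.$$

The level $h_0=\lceil\sigma b\rceil\le b$ has $h_0/b\le\sigma+1/q\le R_T-7/q$. Therefore

$$qW\,v^{W(h_0/b+5/q)}\le qW\,v^{-2W/q}\,T\le T/8<\tau.$$

So $h_0$ satisfies (3), and the chosen level has $h\ge\sigma b$. In particular, $r/b\le\delta_v(\sigma)+1/b$.

Every piece has at most $qW$ agents. Lemma 3 and (3) thus show that (5) applies, which gives

$$\rho_T\le\min_{\mathbf x\in C}f(\mathbf x)-f^*.$$

It remains to exhibit a good member of $C$. Let $\mathbf y$ be an optimal assignment with the variables in $Z$ reset to zero. It does not depend on the codebooks, and $f(\mathbf y)\le f^*+2L/q$ by (4) and Lemma 3.

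*Part (i).* If $R_T<\eta$, then parts (i) and (ii) both follow from $\rho_T\le I\le L$. Otherwise take $\sigma=\min\{1,R_T-\eta\}$. Replace each block of $\mathbf y$ by a nearest codeword. The result lies in $C$ and differs from $\mathbf y$ in at most $rN/b$ places. By (4),

$$\rho_T\le\frac{2L}{q}+L\left(\delta_v(\sigma)+\frac1b\right)\le L\,\delta_v(R_T-\eta)+\eta L.$$

*Part (ii).* Make the same replacement, breaking ties uniformly at random. The law of an accepted codebook is invariant under all isometries of the Hamming space. The isometries that fix a given word permute the coordinates transitively. Hence all coordinates of a block are equally likely to change, and each changes with probability at most $r/b$. The first inequality in (4) gives

$$\mathbb E\,\rho_T\le\frac{2L}{q}+I\left(\delta_v(\sigma)+\frac1b\right)\le I\,\delta_v(R_T-\eta)+\eta L.$$

*Part (iii).* Take $\sigma$ from Assumption 1. Starting from $\mathbf y$, replace the blocks one at a time in a fixed order. At a given block, let $G$ be the set of words whose substitution raises the current cost by at most $\epsilon b/N$. The best completion is no worse than the current one, so Assumption 1 gives $|G|\ge v^{(1-\sigma)b}\ge v^{b-h}$.

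The set $G$ depends only on the earlier codebooks, which are independent of the present one. By Lemma 4, with conditional probability at least $1-v^{-b}$ there is a codeword in $G$, and we use it. Otherwise we use any codeword, which raises the cost by at most $Lb/N$.

There are at most $N/b$ blocks, and the final assignment lies in $C$. Hence

$$\mathbb E\,\rho_T\le\frac{2L}{q}+\epsilon+Lv^{-b}\le\epsilon+\eta L.\qquad\square$$
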